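\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J(\Phi:\nu)}
\newcommand{\Z}{\mathscr Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
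\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Posterior asymptotics for all ergodic observations]{Large Deviation Asymptotics of Bayesian Posteriors for All Ergodic Observations: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider generalized Bayesian inference in which model processes are fitted to ergodic observations through a loss function. Su and Mukherjee derived a variational formula for the normalizing constant, and hence posterior consistency, from exponential continuity, a joint hypothesis on the models, the loss and the unknown law of the data. We give two conditions on the models alone that are necessary and sufficient for such a formula to hold for every ergodic observed system, every loss and every prior. Its divergence term is the large deviation rate of the model plus a mutual information rate. No mixing is assumed. In particular, a process-level large deviation upper bound governed by the relative entropy rate implies the quenched asymptotics, in probability, for all ergodic observations. We obtain almost sure posterior consistency for Markov processes with no log-Sobolev inequality, including underdamped Langevin dynamics in nonconvex potentials, for Gaussian processes that are not hypermixing, and for intermittent maps. We also exhibit a regular family of hypermixing processes whose posterior is inconsistent, contrary to an earlier claim.
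\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine when the large deviation asymptotics of a generalized Bayesian posterior hold regardless of the ergodic system that produced the data. We are given an observation $y$ with ergodic law $\nu$, model processes with laws $\{\mu_\theta\}_{\theta\in\Theta}$, a prior $\pi$ and a loss $L$. The posterior at time $t$ is governed by its normalizing constant $\Z^\pi_t(y)$. The main theorem of Su and Mukherjee \cite[Theorem 2.1]{SM} states that
\begin{equation}\label{eq:main}
\lim_{t\to\infty}-\frac1t\log \Z_t^\pi(y)=\inf_{\theta\in\supp(\pi)}V(\theta)
\end{equation}
almost surely, with $V$ continuous, provided that the family is \emph{exponentially continuous}. This means that for each $\theta$, almost surely, $-t^{-1}\log\Z_t^{\delta_{\theta_t}}(y)\to V(\theta)$ whenever $\theta_t\to\theta$.

That hypothesis presupposes a quenched limit, which depends on the unknown $\nu$ and has to be established separately for each class of models. It is proposed in \cite[Section 3.4]{SM}, as a guiding principle, that good large deviation behavior of the models should make this possible. Our main contribution is a theorem of this kind, together with its converse. We take
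\[
V(\theta)=\inf_\lambda\Big\{\int L_\theta\,d\lambda+I_\theta(\lambda_\cX)+i(\lambda)\Big\},
\]
where $\lambda$ ranges over stationary joint laws of a path and the data, $I_\theta$ is an affine rate function, and $i$ is the mutual information rate. We show that \eqref{eq:main} holds with $V$ continuous for all $\nu$, $L$ and $\pi$ if and only if the models satisfy two conditions in which $\nu$, $L$ and $\pi$ do not appear. One is an ordinary Laplace upper bound. The other is a lower bound for the probability of approximately following a typical path.

The proof needs neither mixing nor subadditivity, and the models need not be stationary. The loss may depend on the whole path, needs no uniform modulus of continuity, and may be discontinuous and unbounded in $y$. Our examples include underdamped Langevin dynamics, which was left open in \cite[Section 5]{SM}. They also include some fractional noises and nonuniformly expanding maps, which belong to two directions raised in \cite[Section 7]{SM}.

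\subsection{Connections to previous work}

The variational approach to these posteriors is due to McGoff, Mukherjee and Nobel \cite{MMN}, who treated Gibbs measures on mixing shifts of finite type. Su and Mukherjee \cite{SM} recast it in terms of large deviations and studied the hypermixing processes of \cite{CK}. Shalizi \cite{Sha} and, recently, Mildner \cite{Mil} study posteriors for dependent data on general parameter spaces, the latter with contraction rates for general losses. Both assume that a limiting objective exists and that deviations from it can be controlled. For a model with a latent path, these are the properties we have to prove. For partially observed Markov models with a likelihood, see \cite{DOR}.

Quenched large deviations are known for independent variables \cite{Com}, for Markov chains with random transitions \cite{Sep}, and under mixing conditions \cite{Chi,SM}. In information theory the same problem appears as the generalized asymptotic equipartition property \cite{DK,Har}, and the splitting of the rate into a relative entropy and a mutual information comes from that literature. Harrison's necessary and sufficient conditions \cite{Har} concern the distortion, and assume that the joint law of the past and future of the model is within a constant factor of the product law. We know of no earlier characterization of the models themselves. Ordinary mixing cannot provide one, since exponentially $\phi$-mixing chains may fail the large deviation principle \cite{BD}.

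Several of our tools are borrowed. The upper bound combines a likelihood ratio argument as in \cite{AC}, Morita's device of adding centered functions of the disorder before averaging \cite{Mor}, and a minimax argument as in \cite{Fan}. The lower bound adapts the counting of jointly typical words from source coding. The final covering of $\Theta$ follows \cite{DZ,SM}.

\subsection{Overview}

Section \ref{sec:setting} contains the setting and the main results, which are proved in Section \ref{sec:proof}. Sections \ref{sec:markov}--\ref{sec:maps} verify the criterion for three classes of models. Section \ref{sec:counter} gives the hypermixing counterexample, and Section \ref{sec:disc} discusses limitations. Three technical proofs are deferred to the appendix.

\section{The setting}\label{sec:setting}

Time is discrete unless stated otherwise. Continuous time is treated in Section \ref{sec:cont}.

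\subsection{Observed system}

An \emph{observed system} is a standard Borel probability space $(\cY,\nu)$ with an ergodic measure-preserving map $\Psi$. For a finite Borel partition $P$ of $\cY$, the \emph{name} $P^t(y)$ is the word listing the cells that contain $y,\dots,\Psi^{t-1}y$. The entropy rate of these names is $h(\nu,P)$.

\subsection{Parameterized model processes}

Let $\cS$ be a Polish space with a complete metric $d\le1$, and let $\Phi$ be the shift on $\cX=\cS^\N$. Let $\Theta$ be a compact metric space and $\theta\mapsto\mu_\theta$ a Borel map into the probability measures on $\cX$. The set $\M_1(\cX,\Phi)$ of invariant probability measures carries the weak topology.

\begin{definition}
An \emph{affine rate function} is an affine map $I:\M_1(\cX,\Phi)\to[0,\infty]$ that has compact sublevel sets and is not identically infinite. Its \emph{pressure} is $p_I(g)=\sup_\eta\{\int g\,d\eta-I(\eta)\}$.
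\end{definition}

For a finite Borel partition $Q=\{Q_a\}$ of $\cS$, define the name $Q^t(x)$ of $x_0,\dots,x_{t-1}$ and the entropy rate $h(\eta,Q)$ as above. The paths that approximately follow a word $w$ of length $t$ form the set
\[
B_\epsilon(w)=\Big\{x\in\cX:\sum_{s<t}d(x_s,Q_{w_s})\le\epsilon t\Big\}.
\]
We call $Q=\{Q_0,\dots,Q_m\}$ a \emph{$\delta$-grid} for $\eta$ if $Q_1,\dots,Q_m$ are compact with diameters at most $\delta$, and $\eta(x_0\in Q_0)\le\delta$. The cell $Q_0$ may be empty. Grids exist by inner regularity.

\subsection{Posterior inference}

A \emph{loss} is a Borel function $(\theta,x,y)\mapsto L_\theta(x,y)\in\R$ that is continuous in $(\theta,x)$ for each $y$, and whose envelope $F(y)=\sup_{\theta,x}|L_\theta(x,y)|$ is $\nu$-integrable. Writing $f^t=\sum_{s<t}f\circ(\Phi\times\Psi)^s$ for Birkhoff sums, we set
\[
\Z_t^\theta(y)=\int e^{-L^t_\theta(x,y)}d\mu_\theta(x),\qquad \Z_t^\pi(y)=\int\Z_t^\theta(y)\,d\pi(\theta).
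\]
The posterior for a prior $\pi_0$ is $\pi_t(d\theta\mid y)=\Z_t^\theta(y)\,\pi_0(d\theta)/\Z_t^{\pi_0}(y)$.

Let $\J$ be the set of $(\Phi\times\Psi)$-invariant probability measures $\lambda$ with $\cY$-marginal $\nu$, and let $\lambda_\cX$ denote the other marginal. The \emph{mutual information rate} of $\lambda$ is
\[
i(\lambda)=\sup_{Q,P}i(\lambda;Q,P),\qquad i(\lambda;Q,P)=h(\lambda_\cX,Q)+h(\nu,P)-h(\lambda,Q\vee P),
\]
where the last term is the entropy rate of the pair of names. Given affine rate functions $\{I_\theta\}_{\theta\in\Theta}$, define
\begin{equation}\label{eq:V}
V(\theta)=\inf_{\lambda\in\J}\Big\{\int L_\theta\,d\lambda+I_\theta(\lambda_\cX)+i(\lambda)\Big\}.
\end{equation}
This is finite, because $i$ is nonnegative and vanishes on product measures.

\subsection{Main results}

Let $\Lip$ be the space of functions on $\cX$ that are Lipschitz functions of finitely many coordinates. Our two conditions are as follows.

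\begin{itemize}
\item[(UB)] If $g\in\Lip$ and $\theta_t\to\theta$, then
\[
\limsup_{t\to\infty}\frac1t\log\int e^{g^t}d\mu_{\theta_t}\le p_{I_\theta}(g).
\]
\item[(LB)] Let $\theta\in\Theta$, let $\eta$ be ergodic with $I_\theta(\eta)<\infty$, and let $\delta>0$. Then there is a $\delta$-grid $Q$ for $\eta$ with the following property. For each $\epsilon>0$ there is a neighborhood $U$ of $\theta$ such that, for each $\theta'\in U$ and $\eta$-a.e.\ $x$,
\begin{equation}\label{eq:LB}
\liminf_{t\to\infty}\frac1t\log\mu_{\theta'}\big(B_\epsilon(Q^t(x))\big)\ge-I_\theta(\eta)-h(\eta,Q)-\delta .
\end{equation}
\end{itemize}

There are about $e^{th(\eta,Q)}$ typical names. Thus (LB) asks that the mass $e^{-tI_\theta(\eta)}$ be spread evenly over them, up to a small average error. We say that $\liminf\xi_t\ge a$ \emph{in probability} if $(a-\xi_t)_+\to0$ in probability, and similarly for $\limsup$.

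\begin{theorem}\label{thm:main}
Let $\{I_\theta\}_{\theta\in\Theta}$ be affine rate functions. The following are equivalent.
\begin{enumerate}
\item[(a)] Conditions {\rm(UB)} and {\rm(LB)} hold.
\item[(b)] For every observed system and every loss, the function $V$ in \eqref{eq:V} is continuous, and for every Borel probability measure $\pi$ on $\Theta$ the limit \eqref{eq:main} holds for $\nu$-a.e.\ $y$.
\end{enumerate}
The equivalence remains true if \eqref{eq:LB} and \eqref{eq:main} are both understood in probability.
\end{theorem}

\begin{corollary}\label{cor:post}
Assume {\rm(UB)} and {\rm(LB)}, and let $\pi_0$ have full support. For every observed system, every loss and $\nu$-a.e.\ $y$, the posteriors $\pi_t(\cdot\mid y)$ satisfy the large deviation principle with rate function $V-\min V$. In particular, if $U$ is an open neighborhood of the set of minimizers of $V$, then $\pi_t(\Theta\setminus U\mid y)\to0$ exponentially fast.
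\end{corollary}

The next corollary has only classical hypotheses. Write $\eta|_t$ for the law of $(x_0,\dots,x_{t-1})$ under $\eta$, $K$ for relative entropy, and $h(\eta\,\|\,\mu)=\lim_t t^{-1}K(\eta|_t\,\|\,\mu|_t)$.

\begin{corollary}\label{cor:DV}
Suppose that $I_\theta=h(\cdot\,\|\,\mu_\theta)$ exists on $\M_1(\cX,\Phi)$ and has compact sublevel sets, and that $\theta\mapsto I_\theta(\eta)$ is upper semicontinuous for each ergodic $\eta$. Suppose that whenever $\theta_t\to\theta$, the laws of $t^{-1}\sum_{s<t}\delta_{\Phi^sx}$ under $\mu_{\theta_t}$ satisfy the large deviation upper bound for closed sets with rate $I_\theta$, set equal to $\infty$ at non-invariant measures. Then {\rm(b)} holds with convergence in probability.
\end{corollary}

When $\Theta$ is a point, this says that the usual process-level upper bound, with good rate function $h(\cdot\,\|\,\mu)$, determines the quenched limit for every ergodic observed system.

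\begin{remark}[Comparison with exponential continuity]
The divergence $I_\theta(\lambda_\cX)+i(\lambda)$ takes the place of $h(\lambda\,\|\,\mu_\theta\otimes\nu)$ in \cite{SM}. Whenever both variational formulas apply, they describe the same limit and give the same $V$. Our proof that (b) implies (a) uses only losses allowed by \cite[Assumption 3.1]{SM}. Hence every family that is exponentially continuous for all such losses and all observed systems, with limit \eqref{eq:V}, satisfies (UB) and (LB).
\end{remark}

\begin{remark}[The role of (LB)]
A large deviation principle with an arbitrary rate is not enough. Let $\mu$ be the point mass at a normal binary sequence. It satisfies one, with $I$ equal to zero at the fair coin measure and infinite elsewhere. For fair coin observations and the loss $2\cdot\one\{x_0\ne y_0\}$, the limit in \eqref{eq:main} is $1$, whereas $V\le\log2$.
\end{remark}

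\subsection{Notations}

We write $\ip\lambda f=\int f\,d\lambda$, $\|f\|$ for the sup norm, and $[w]$ for the set of points with name $w$. Shannon entropy is $H$, and $H_2$ is the binary entropy function. SMB stands for the Shannon--McMillan--Breiman theorem. For standard facts about entropy and pressure, see \cite{Wal}. We put
\[
\Lambda_I(f)=\sup_{\lambda\in\J}\{\ip\lambda f-I(\lambda_\cX)-i(\lambda)\},
\]
so that $V(\theta)=-\Lambda_{I_\theta}(-L_\theta)$. A function $f$ on $\cX\times\cY$ is \emph{simple} if there are a finite partition $P=\{P_a\}$ and $g_a\in\Lip$ with $f(x,y)=g_a(x)$ for $y\in P_a$. In that case, for some constant $C_f$,
\begin{equation}\label{eq:lip}
|f^t(x,y)-f^t(x',y)|\le C_f\Big(1+\sum_{s<t}d(x_s,x'_s)\Big).
\end{equation}

\section{A large deviation framework without mixing}\label{sec:proof}

We reduce to simple functions, prove an upper and a lower bound for them, and then assemble the theorem.

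\subsection{Two reductions}

The following lemmas are proved in the appendix.

\begin{lemma}\label{lem:erg}
Let $Q^{(n)}$ and $P^{(n)}$ be refining sequences of finite partitions generating the Borel sets of $\cS$ and $\cY$. Then $i(\lambda;Q^{(n)},P^{(n)})\uparrow i(\lambda)$. If $I\ge0$ is affine and lower semicontinuous, and $\eta=\int\eta_\omega\,d\omega$ is a mixture of invariant measures, then $\int I(\eta_\omega)\,d\omega\le I(\eta)$. The supremum defining $\Lambda_I(f)$ may be restricted to ergodic $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:sand}
Let $L$ be a loss, $\theta\in\Theta$ and $\delta>0$. There are a neighborhood $U$ of $\theta$, simple functions $f_\pm$, and a function $\rho\ge0$ on $\cY$ with $\ip\nu\rho\le\delta$, such that
\[
f_--\rho\le-L_{\theta'}\le f_++\rho\quad(\theta'\in U),\qquad|\Lambda_{I_\theta}(f_\pm)+V(\theta)|\le2\delta .
\]
\end{lemma}

\subsection{The large deviation upper bound}

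The key step replaces a function of $(x,y)$ by a function of $x$ alone, at an arbitrarily small cost in pressure. It assumes nothing about the measure $\mu$.

\begin{proposition}\label{prop:upper}
Let $I$ be an affine rate function, $f$ a simple function and $\delta>0$. There is $G\in\Lip$ with $p_I(G)\le\Lambda_I(f)+2\delta$ such that, for every probability measure $\mu$ on $\cX$ and $\nu$-a.e.\ $y$,
\[
\limsup_{t\to\infty}\frac1t\log\frac{\int e^{f^t(x,y)}d\mu(x)}{\int e^{G^t(x)}d\mu(x)}\le0 .
\]
\end{proposition}

\begin{proof}
Choose a Borel injection $\iota:\cY\to\{0,1\}^\N$ whose first coordinates are the indicators of the cells defining $f$. The map $y\mapsto(\iota(\Psi^sy))_{s\ge0}$ embeds the observed system in a compact shift space. We may therefore assume that $\cY$ is a Cantor space, $\Psi$ is continuous, and the partition defining $f$ is clopen. Let $\mathcal A$ be the vector space of simple functions with clopen partitions. Its elements are bounded and continuous.

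\emph{Step 1: negligible functions.} Let $\cH$ be the set of $\psi\in\mathcal A$ such that, for every sequence $(m_t)$ of probability measures on $\cX$,
\begin{equation}\label{eq:negl}
\limsup_{t\to\infty}\frac1t\log\int e^{\psi^t(x,y)}dm_t(x)\le0\qquad\text{for $\nu$-a.e.\ }y.
\end{equation}
By H\"older's inequality, $\cH$ is convex. We claim that for every invariant probability measure $\lambda$ on $\cX\times\cY$,
\begin{equation}\label{eq:dual}
\sup_{\psi\in\cH}\ip\lambda\psi\ge
\begin{cases}i(\lambda),&\lambda\in\J,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
By Birkhoff's theorem, $\cH$ contains $u(y)-\ip\nu u$ for every locally constant $u$. This gives the second case.

For the first, let $P$ be a clopen partition with alphabet $A$, and let $n\ge1$. Let $(q(v\mid x))_{v\in A^n}$ be a probability vector whose entries belong to $\Lip$ and are bounded away from zero. We show that
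\[
\psi(x,y)=h(\nu,P)+\frac1n\log q(P^n(y)\mid x)
\]
belongs to $\cH$. For $t\ge n$ and $v\in A^{t+n}$, put
\[
b_t(v)=\int\prod_{s<t}q(v_s\cdots v_{s+n-1}\mid\Phi^sx)^{1/n}\,dm_t(x).
\]
By the arithmetic-geometric mean inequality, the integrand is at most
\[
\frac1n\sum_{j<n}\ \prod_{s<t,\ s\equiv j\ (\mathrm{mod}\ n)}q(v_s\cdots v_{s+n-1}\mid\Phi^sx).
\]
The blocks in each product are disjoint and miss at most $2n$ letters. Hence $\sum_vb_t(v)\le|A|^{2n}$, and
\[
\nu\big\{y:b_t(P^{t+n}(y))>t^2\,\nu[P^{t+n}(y)]\big\}\le|A|^{2n}t^{-2}.
\]
Borel--Cantelli and SMB give $\limsup t^{-1}\log b_t(P^{t+n}(y))\le-h(\nu,P)$ almost surely. This is \eqref{eq:negl}.

Now let $\lambda\in\J$. Mix the conditional law of $P^n(y)$ given $x$ with a small multiple of the uniform law, and approximate the result in $L^1(\lambda_\cX)$ by vectors $q$ as above with a common positive lower bound. For every $Q$ we obtain
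\[
\sup_{\psi\in\cH}\ip\lambda\psi\ge h(\nu,P)-\frac1nH_\lambda(P^n\mid x)\ge h(\nu,P)-\frac1nH_\lambda(P^n\mid Q^n).
\]
The right side tends to $i(\lambda;Q,P)$. By Lemma \ref{lem:erg}, clopen partitions suffice to compute $i(\lambda)$, so \eqref{eq:dual} follows.

\emph{Step 2: one function for all $\lambda$.} Let $D$ be the convex set of invariant probability measures on $\cX\times\cY$ with $I(\lambda_\cX)<\infty$, with no constraint on the $\cY$-marginal. For $\psi\in\cH$ and $\lambda\in D$, put
\[
\Gamma_\psi(\lambda)=\ip\lambda{\psi-f}+I(\lambda_\cX)+\Lambda_I(f)+\delta .
\]
The sets $\{\Gamma_\psi\le0\}$ are compact, because $\cY$ and the sublevel sets of $I$ are compact. By \eqref{eq:dual} their intersection is empty. Hence finitely many of them, given by $\psi_1,\dots,\psi_k$, have empty intersection. Since $I$ is affine, the image of $D$ under $(\Gamma_{\psi_1},\dots,\Gamma_{\psi_k})$ is a convex subset of $\R^k$, and it misses $(-\infty,0]^k$. A separating hyperplane yields a probability vector $(c_j)$ with $\sum_jc_j\Gamma_{\psi_j}\ge0$ on $D$. Set $\psi=\sum_jc_j\psi_j\in\cH$ and $\varphi=f-\psi$. Then
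\begin{equation}\label{eq:free}
\ip\lambda\varphi-I(\lambda_\cX)\le\Lambda_I(f)+\delta\qquad\text{for every invariant }\lambda .
\end{equation}

\emph{Step 3: removing the observation.} Let $G_n(x)=n^{-1}\max_y\varphi^n(x,y)$. This is a maximum of finitely many elements of $\Lip$, so $G_n\in\Lip$. Summing along an orbit gives
\begin{equation}\label{eq:dom}
\varphi^t(x,y)\le G_n^t(x)+2n\|\varphi\|.
\end{equation}
Let $\eta_n$ attain $p_I(G_n)$. Then $I(\eta_n)\le\min I+2\|\varphi\|$. Let $y_n(x)$ be a Borel choice of maximizer in $G_n(x)$. Let $\lambda_n$ be the law of $(\Phi^Sx,\Psi^Sy_n(x))$, where $x\sim\eta_n$ and $S$ is independent and uniform on $\{0,\dots,n-1\}$. Its $\cX$-marginal is $\eta_n$, and
\[
p_I(G_n)=\ip{\lambda_n}\varphi-I(\eta_n).
\]
The sequence $(\lambda_n)$ is tight and its limit points are invariant. Lower semicontinuity and \eqref{eq:free} give $\limsup_np_I(G_n)\le\Lambda_I(f)+\delta$.

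Take $G=G_n$ with $n$ large. By \eqref{eq:dom}, $f^t\le\psi^t+G^t+2n\|\varphi\|$. Applying \eqref{eq:negl} with $dm_t\propto e^{G^t}d\mu$ completes the proof.
\end{proof}

\subsection{The large deviation lower bound}

Here we add up the probabilities supplied by (LB) over all names compatible with $y$. The compact cells of a grid are a positive distance apart, which limits the overlap between these events.

\begin{proposition}\label{prop:lower}
Assume {\rm(LB)}. Let $\theta\in\Theta$, let $f$ be simple and let $\gamma>0$. There is a neighborhood $U$ of $\theta$ such that, for each $\theta'\in U$ and $\nu$-a.e.\ $y$,
\[
\liminf_{t\to\infty}\frac1t\log\int e^{f^t(x,y)}d\mu_{\theta'}(x)\ge\Lambda_{I_\theta}(f)-\gamma .
\]
If {\rm(LB)} holds in probability, the conclusion holds in probability.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:erg}, some ergodic $\lambda\in\J$ comes within $\gamma/2$ of $\Lambda_{I_\theta}(f)$. Then $\eta=\lambda_\cX$ is ergodic and $I_\theta(\eta)<\infty$. Choose $\delta<1/4$ with $(6+4C_f)\delta+H_2(2\delta)<\gamma/2$. Let $Q=\{Q_0,\dots,Q_m\}$ be the grid from (LB), and let $r>0$ be such that distinct cells among $Q_1,\dots,Q_m$ are at least $2r$ apart. Choose $\epsilon\le\min(\delta,r/2)$ with
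\[
H_2(\epsilon/r)+(\epsilon/r)\log m\le\delta .
\]
Let $U$ be the neighborhood from (LB), and fix $\theta'\in U$.

Let $P$ be the partition defining $f$. Let $\cW_t(y)$ be the set of words $w$ of length $t$ such that
\begin{enumerate}
\item $w$ has at most $2\delta t$ zeros;
\item $\mu_{\theta'}(B_\epsilon(w))\ge\exp\{-t(I_\theta(\eta)+h(\eta,Q)+2\delta)\}$;
\item $f^t(x,y)\ge t(\ip\lambda f-\delta)$ for some $x\in[w]$.
\end{enumerate}
This set depends on $y$ only through $P^t(y)$. Put $c=h(\lambda,Q\vee P)-h(\nu,P)$. By Birkhoff's theorem, (LB) and SMB, for $\lambda$-a.e.\ $(x,y)$ and all large $t$,
\begin{equation}\label{eq:typ}
Q^t(x)\in\cW_t(y),\qquad\lambda\big([Q^t(x)]\,\big|\,[P^t(y)]\big)\le e^{-t(c-\delta)} .
\end{equation}
Conditioning on $P^t(y)$, we see that the event where \eqref{eq:typ} holds and $|\cW_t(y)|<e^{t(c-2\delta)}$ has probability at most $e^{-\delta t}$. Therefore, for $\nu$-a.e.\ $y$ and all large $t$,
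\begin{equation}\label{eq:count}
|\cW_t(y)|\ge e^{t(c-2\delta)} .
\end{equation}
If (LB) holds only in probability, then \eqref{eq:typ} and \eqref{eq:count} hold with probability tending to one.

Fix a path $x'$, and consider the words $w\in\cW_t(y)$ with $x'\in B_\epsilon(w)$. For each of them there are at most $\epsilon t/r$ exceptional times, at which $w_s\ne0$ and $d(x'_s,Q_{w_s})\ge r$. At any other time with $w_s\ne0$, the letter $w_s$ is determined by $x'_s$. Thus $w$ is specified by its zeros, its exceptional times and its letters at those times. The number of such words is at most $e^{t(H_2(2\delta)+\delta)}$. Since $c-h(\eta,Q)=-i(\lambda;Q,P)\ge-i(\lambda)$, it follows that
\[
\frac1t\log\mu_{\theta'}\Big(\bigcup_{w\in\cW_t(y)}B_\epsilon(w)\Big)\ge-I_\theta(\eta)-i(\lambda)-5\delta-H_2(2\delta).
\]
If $x'\in B_\epsilon(w)$ and $x$ is the path in (3), then $\sum_{s<t}d(x_s,x'_s)\le(\epsilon+\delta+2\delta)t\le4\delta t$. By \eqref{eq:lip},
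\[
f^t(x',y)\ge t(\ip\lambda f-\delta-4C_f\delta)-C_f
\]
on the whole union. Integrating over the union proves the proposition.
\end{proof}

\subsection{Sufficiency and necessity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Fix $\theta$ and $\delta>0$. Take $f_\pm$, $\rho$ and an open $U_\theta$ from Lemma \ref{lem:sand}, and take $G$ from Proposition \ref{prop:upper} applied to $I_\theta$ and $f_+$. After shrinking $U_\theta$,
\[
\limsup_{t\to\infty}\sup_{\theta'\in U_\theta}\frac1t\log\int e^{G^t}d\mu_{\theta'}\le p_{I_\theta}(G)+\delta,
\]
since otherwise a diagonal sequence would violate (UB). Shrink $U_\theta$ again so that Proposition \ref{prop:lower} applies to $f_-$ with $\gamma=\delta$.

Suppose that $\pi(U_\theta)=1$. Proposition \ref{prop:upper} with $\mu=\int\mu_{\theta'}d\pi(\theta')$, and Birkhoff's theorem for $\rho$, give almost surely
\[
\limsup_{t\to\infty}\frac1t\log\Z_t^\pi\le\Lambda_{I_\theta}(f_+)+4\delta\le-V(\theta)+6\delta .
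\]
By Jensen's inequality,
\[
\frac1t\log\Z_t^\pi\ge\int\Big(\frac1t\log\int e^{f_-^t}d\mu_{\theta'}\Big)d\pi(\theta')-\frac{\rho^t}t .
\]
The expression in parentheses is bounded. By Fubini's theorem and Fatou's lemma, the lower limit is almost surely at least $\Lambda_{I_\theta}(f_-)-2\delta\ge-V(\theta)-4\delta$. For the version in probability, use dominated convergence under $\pi\otimes\nu$ instead.

Thus, for each $\pi$ carried by $U_\theta$, all limit points of $-t^{-1}\log\Z_t^\pi$ are within $6\delta$ of $V(\theta)$. Taking $\pi=\delta_\theta$ and letting $\delta\to0$ proves \eqref{eq:main} for point masses. Taking $\pi=\delta_{\theta'}$ then shows that $|V-V(\theta)|\le6\delta$ on $U_\theta$, so $V$ is continuous.

For general $\pi$, cover $\supp(\pi)$ by finitely many sets $U_{\theta_j}$ with $\theta_j\in\supp(\pi)$, and put $\pi^j=\pi(\cdot\mid U_{\theta_j})$. Then
\[
\max_j\pi(U_{\theta_j})\Z_t^{\pi^j}\le\Z_t^\pi\le\sum_j\Z_t^{\pi^j}.
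\]
So the limit points of $-t^{-1}\log\Z_t^\pi$ are within $12\delta$ of $\inf_{\supp(\pi)}V$. Let $\delta\to0$ along a sequence.

\emph{(b) implies (UB).} Let $\cY$ be a point and $L_\theta=-g$. Then $-V(\theta)=p_{I_\theta}(g)$, and this is continuous in $\theta$. Given $\theta_t\to\theta$, take $\pi\propto\sum_{t\ge n}t^{-2}\delta_{\theta_t}$. For $t\ge n$, $\Z_t^\pi$ is at least a constant times $t^{-2}\Z_t^{\theta_t}$. Hence the upper limit in (UB) is at most $\sup_{t\ge n}p_{I_{\theta_t}}(g)$. Let $n\to\infty$.

\emph{(b) implies (LB).} Let $Q$ be any $\delta$-grid for $\eta$, with empty cells discarded. Put $a=I_\theta(\eta)+h(\eta,Q)$ and choose $\beta$ with $\beta\epsilon>a+\delta$. As the observed system, take the shift on infinite $Q$-names, with the law $\nu$ induced by $\eta$. As the loss, take $\beta\,d(x_0,Q_{y_0})$.

Let $\lambda$ be the joint law of $x\sim\eta$ and its name. It has zero expected loss, and $i(\lambda)$ is at most the entropy of the observed system, which is $h(\eta,Q)$. Hence $V(\theta)\le a$, and $V(\theta')<a+\delta$ for $\theta'$ near $\theta$. Moreover,
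\[
\Z_t^{\theta'}(y)\le\mu_{\theta'}\big(B_\epsilon(y_0\cdots y_{t-1})\big)+e^{-\beta\epsilon t}.
\]
Now \eqref{eq:main} for $\pi=\delta_{\theta'}$ gives \eqref{eq:LB}, in the same mode of convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
For a nonempty open set $O$, apply the theorem to $\pi_0$ and to $\pi_0(\cdot\mid O)$. This gives $t^{-1}\log\pi_t(O\mid y)\to\min V-\inf_OV$ almost surely. One null set serves for all $O$ in a countable base. The lower bound for open sets follows. The upper bound for closed sets follows from finite covers by small basic sets, since $V$ is continuous and $\Theta$ is compact.
\end{proof}

\subsection{The relative entropy rate}

Condition (LB) is often checked through likelihood ratios.

\begin{lemma}\label{lem:dens}
Let $\eta$ be ergodic with $\eta|_t\ll\mu|_t$ for all $t$, and put $\xi_t=t^{-1}\log(d\eta|_t/d\mu|_t)$. If $\limsup\xi_t\le a$ under $\eta$, almost surely or in probability, then in the same sense
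\[
\liminf_{t\to\infty}t^{-1}\log\mu[Q^t(x)]\ge-a-h(\eta,Q)\qquad\text{for every }Q.
\]
\end{lemma}

\begin{proof}
For any event $A$ depending on the first $t$ coordinates, a change of measure gives
\begin{equation}\label{eq:lr}
\int_A\frac{\eta[Q^t(x)]}{\mu(A\cap[Q^t(x)])}\,e^{-t\xi_t(x)}\,d\eta(x)\le\sum_w\eta[w]=1 .
\end{equation}
Take $A=\cX$, and apply Markov's inequality, Borel--Cantelli and SMB.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:DV}]
The relative entropy of a mixture of two measures is within $\log2$ of the corresponding mixture of relative entropies. So $I_\theta$ is affine. Varadhan's lemma gives (UB), which also shows that $I_\theta\not\equiv\infty$.

Let $\eta$ be ergodic with $I_\theta(\eta)<\infty$, and let $\delta>0$. For $\theta'$ near $\theta$ we have $I_{\theta'}(\eta)\le I_\theta(\eta)+\delta$. Define $\xi_t$ with $\mu=\mu_{\theta'}$. If $g\in\Lip$ depends on the first $k$ coordinates, then $\int e^{g^{t-k}-t\xi_t}d\eta\le\int e^{g^{t-k}}d\mu_{\theta'}$. By (UB), Borel--Cantelli and Birkhoff's theorem,
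\[
\liminf\xi_t\ge\ip\eta g-p_{I_{\theta'}}(g)\qquad\eta\text{-a.s.}
\]
By convex duality, the supremum of the right side over $g$ is $I_{\theta'}(\eta)$. This is also the limit of $\ip\eta{\xi_t}$. The negative parts of $\xi_t$ are uniformly integrable, because $\eta(\xi_t<-b)\le e^{-tb}$. Hence $\xi_t\to I_{\theta'}(\eta)$ in $L^1(\eta)$. Since $[w]\subset B_\epsilon(w)$, Lemma \ref{lem:dens} gives (LB) in probability.
\end{proof}

\begin{example}[Gibbs processes]
In the regular Gibbs families of \cite{MMN,SM}, the $\mu_\theta$-measure of the length $t$ cylinder around $x$ is uniformly comparable to $\exp(\phi_\theta^t(x)-t\mathcal P_\theta)$, where the potential $\phi_\theta$ and its pressure $\mathcal P_\theta$ are continuous in $\theta$. Take $I_\theta(\eta)=\mathcal P_\theta-\ip\eta{\phi_\theta}-h(\eta)$ for measures on the subshift, where $h(\eta)$ is the Kolmogorov--Sinai entropy, and $I_\theta=\infty$ elsewhere. The variational principle gives (UB). Birkhoff's theorem gives (LB) for the partition into letters.
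\end{example}

\subsection{Continuous time}\label{sec:cont}

Let the $\mu_\theta$ be stationary laws on $C([0,\infty),E)$, with $E$ Polish, and let $(\Psi^s)$ be a jointly measurable ergodic semiflow. Define losses as before, and replace Birkhoff sums by integrals. Cutting a path into unit segments gives a discrete-time \emph{block process} with state space $\cS=C([0,1],E)$. The following is proved in the appendix.

\begin{proposition}\label{prop:cont}
There is a $\Psi^1$-ergodic $\nu'$ with $\nu=\int_0^1\Psi^s_*\nu'\,ds$. If the block processes satisfy {\rm(UB)} and {\rm(LB)}, then {\rm(b)} and Corollary \ref{cor:post} hold in continuous time. Here $V$ is given by \eqref{eq:V} for the system $(\cY,\Psi^1,\nu')$ and the loss $L^1_\theta$.
\end{proposition}

\section{Example: Markov processes without log-Sobolev inequalities}\label{sec:markov}

Let $\mu_\theta$ be the law of a stationary Markov chain on $\cS$ with kernel $R_\theta$ and marginal $m_\theta$. We assume the following.
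\begin{itemize}
\item[(M1)] The maps $\theta\mapsto m_\theta$ and $(\theta,z)\mapsto R_\theta(z,\cdot)$ are weakly continuous.
\item[(M2)] For some $k\ge1$, $R_\theta^k(z,dz')=r_\theta(z,z')\,m_\theta(dz')$, where $r$ is positive and lower semicontinuous in $(\theta,z,z')$.
\item[(M3)] There is $C$ such that each $\beta>0$ admits a compact $\cK\subset\cS$ with
\[
\limsup_{t\to\infty}\sup_\theta\frac1t\log\int\exp\big(\beta\,\#\{s<t:x_s\notin\cK\}\big)\,d\mu_\theta\le C .
\]
\end{itemize}
For a probability measure $\eta$ on $\cX$, let $K_n^\theta(\eta)=K(\eta|_{n+1}\,\|\,\eta|_n\otimes R_\theta)$. This is convex in $\eta$ and, by (M1), lower semicontinuous in $(\theta,\eta)$. For invariant $\eta$ it increases with $n$ to the Donsker--Varadhan entropy $I_\theta(\eta)$, which is affine \cite{DV4}.

\begin{proposition}\label{prop:markov}
Under {\rm(M1)--(M3)}, each $I_\theta$ is an affine rate function, and {\rm(UB)} and {\rm(LB)} hold.
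\end{proposition}

\begin{proof}
\emph{The rate function.} Let $\eta$ be ergodic with $I_\theta(\eta)<\infty$. By the chain rule, $\eta|_{n+1}\ll\eta|_1\otimes R_\theta^{\otimes n}$ for all $n$. Taking $n=k$ and using (M2) gives $\eta|_1\ll m_\theta$. Hence $\eta|_t\ll\mu_\theta|_t$, and the SMB theorem for densities with respect to a Markov measure \cite{Bar,AC} gives
\begin{equation}\label{eq:barron}
t^{-1}\log(d\eta|_t/d\mu_\theta|_t)\to I_\theta(\eta)\qquad\eta\text{-a.s.}
\end{equation}
Changing measure in (M3) now yields $\beta\,\eta(x_0\notin\cK)\le I_\theta(\eta)+C$. By Lemma \ref{lem:erg} this extends to all invariant $\eta$. So the sublevel sets are tight and closed. Also $I_\theta(\mu_\theta)=0$.

\emph{The upper bound.} We use the weak convergence method of \cite{DE}. Let $d\gamma_t\propto e^{g^t}d\mu_{\theta_t}$ and $\bar\gamma_t=t^{-1}\sum_{s<t}\Phi^s_*\gamma_t$. Since $K(\gamma_t\,\|\,\mu_{\theta_t})\le2t\|g\|$, the entropy inequality and (M3) give $\limsup_t\bar\gamma_t(x_0\notin\cK)\le(2\|g\|+C)/\beta$. So $(\bar\gamma_t)$ is tight, with invariant limit points. By the chain rule and convexity, for each $n$,
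\[
\frac1t\log\int e^{g^t}d\mu_{\theta_t}=\ip{\bar\gamma_t}g-\frac1tK(\gamma_t\,\|\,\mu_{\theta_t})\le\ip{\bar\gamma_t}g-K_n^{\theta_t}(\bar\gamma_t).
\]
Pass to a convergent subsequence realizing the upper limit, and then let $n\to\infty$.

\emph{The lower bound.} Fix $\theta,\eta,\delta,\epsilon$ and any partition $Q$. Put $a=I_\theta(\eta)+h(\eta,Q)+\delta/2$ and $\kappa=\epsilon/6$. Choose a compact $\cK$ with $m_\theta(\cK^c)<1/4$ and $\eta(x_0\notin\cK)<\kappa$. By (M2) and compactness, there are an open $O\supset\cK$ and $c\in(0,1]$ with $r_{\theta'}\ge c$ on $O\times O$ for all $\theta'$.

Let $A_n=\{x_0,x_{n-1}\in O\}$. Call a word $w$ of length $n$ \emph{good} if $\mu_\theta(A_n\cap[w])>e^{-na}$, and \emph{bad} otherwise. By \eqref{eq:lr}, \eqref{eq:barron} and SMB, the bad words have $\eta$-probability at most $2\kappa+o(1)$. Fix $n$ so large that this probability is below $3\kappa$, and that
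\[
e^{-na}<1/2,\qquad k/n<\kappa,\qquad n^{-1}\log(1/c)<\delta/2 .
\]
For good $w$, let $D_w=A_n\cap\{d(x_s,Q_{w_s})<\kappa\text{ for all }s<n\}$. For bad $w$, let $D_w=A_n$. These finitely many sets are open, and each has $\mu_\theta$-measure greater than $e^{-na}$. By (M1), the same is true under $\mu_{\theta'}$ for all $\theta'$ in a neighborhood of $\theta$.

Put $N=n+k-1$. For $\eta$-a.e.\ $x$ and large $t$, the word $w(s)=Q^n(\Phi^sx)$ is bad for at most $3\kappa t$ times $s<t$. Some residue class $j$ modulo $N$ contains at most $3\kappa t/N$ of these times. Consider the event that $\Phi^sx'\in D_{w(s)}$ for all $s<t$ with $s\equiv j$. By the Markov property and the bound $r_{\theta'}\ge c$, its $\mu_{\theta'}$-probability is at least $(ce^{-na})^{t/N+1}$.

On this event, the contributions of good blocks, bad blocks and gaps to the sum defining $B_\epsilon(Q^t(x))$ are at most $\kappa t$, $3\kappa t$ and $\kappa t+N+k$. So the event is contained in $B_\epsilon(Q^t(x))$ for large $t$, and \eqref{eq:LB} follows.
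\end{proof}

\subsection{Concrete example: Langevin dynamics}

For potentials $W_\theta$ on $\R^n$, consider the overdamped equation $dq=-\nabla W_\theta(q)\,dt+\sqrt2\,dB$ and the underdamped equation
\[
dq=v\,dt,\qquad dv=-\nabla W_\theta(q)\,dt-v\,dt+\sqrt2\,dB .
\]
Start them from their invariant densities $\varrho_\theta\propto e^{-W_\theta}$ and $\varrho_\theta\propto e^{-W_\theta-|v|^2/2}$. Put $b(q)=q/\sqrt{1+|q|^2}$.

\begin{proposition}\label{prop:lang}
Suppose that $W_\theta$, $\nabla W_\theta$ and $\nabla^2W_\theta$ are continuous in $(\theta,q)$, and that $\inf_\theta b(q)\cdot\nabla W_\theta(q)\to\infty$ as $|q|\to\infty$. Then the block processes of both dynamics satisfy {\rm(M1)--(M3)}. Hence the conclusions of Proposition \ref{prop:cont} hold.
\end{proposition}

No convexity is required, and $\nabla W_\theta$ need not be Lipschitz. The proposition also covers $W_\theta=(1+|q|^2)^{\theta/2}$ with $\theta\in[5/4,7/4]$. These potentials satisfy no log-Sobolev inequality, since that would force Gaussian tails.

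\begin{proof}
Write $X$ for the process and $\mathcal L$ for its generator. In the overdamped case, $u=\exp\sqrt{1+|q|^2}$ satisfies $\mathcal Lu/u\le n+1-b\cdot\nabla W_\theta$. In the underdamped case we use a Lyapunov function of the type in \cite{Wu},
\[
u=e^\varphi,\qquad\varphi=\tfrac12W_\theta+\tfrac14|v|^2+\tfrac18v\cdot b .
\]
Since $|b|\le1$ and $\|Db\|\le1$,
\[
\mathcal Lu/u=\mathcal L\varphi+|\nabla_v\varphi|^2\le n-\tfrac18\big(|v|^2+b\cdot\nabla W_\theta\big).
\]
The potentials grow superlinearly, uniformly in $\theta$. So in both cases $u$ is bounded away from zero, tends to infinity, and has bounded $\varrho_\theta$-integral, all uniformly in $\theta$. It follows that there is no explosion. The supermartingale $u(X_t)\exp(-\int_0^t(\mathcal Lu/u)(X_s)\,ds)$ gives
\begin{equation}\label{eq:lyap}
\sup_\theta\E\exp\int_0^tw(X_s)\,ds\le Ce^{Ct}
\end{equation}
for some continuous $w\ge0$ tending to infinity. Continuous dependence of solutions on the drift and the initial point, and dominated convergence for $\varrho_\theta$, give (M1).

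By Girsanov's theorem, the law of $X$ on $[0,1]$ from a fixed point has a density $e^{A_\theta}$ with respect to the law for $W=0$. The functional $A_\theta$ is jointly continuous in $\theta$ and the path. In the overdamped case this follows from It\^o's formula. In the underdamped case it follows from
\[
\int_0^1\nabla W_\theta(q)\cdot dv=\big[\nabla W_\theta(q)\cdot v\big]_0^1-\int_0^1v\cdot\nabla^2W_\theta(q)v\,ds .
\]
The process for $W=0$ is Gaussian, with a positive continuous time-one density $\tau^0$. Its bridge is a fixed Gaussian process plus a linear function of the endpoints. So the time-one density of $X$ is $\tau_\theta=\tau^0\,\E e^{A_\theta(\mathrm{bridge})}$, which is positive and, by Fatou's lemma, jointly lower semicontinuous. This gives (M2) with $k=2$ and $r_\theta(z,z')=\tau_\theta(z(1),z'(0))/\varrho_\theta(z'(0))$.

For (M3), fix $\beta$ and let $\cK_0=\{w\le2\beta\}$. The laws on $[0,2]$ of paths started in $\cK_0$ are tight, uniformly in $\theta$. So there is a compact $\cK\subset\cS$ that contains all unit segments of such a path with probability at least $1-e^{-4\beta}$. Let $a_s$ indicate that $X$ avoids $\cK_0$ during $[s,s+1]$. Let $a'_s$ indicate that $a_s=0$ and the next block lies outside $\cK$. At most $1+\sum_{s<t}(a_s+a'_s)$ of the first $t$ blocks lie outside $\cK$.

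We have $2\beta\sum_{s<t}a_s\le\int_0^tw(X_s)\,ds$. By the strong Markov property, the conditional expectation of $e^{4\beta a'_s}$ given the past at time $s$ is at most $2$, and $a'_s$ is known at time $s+2$. Apply H\"older's inequality with exponents $2,4,4$ to the $a_s$, the even $a'_s$ and the odd $a'_s$. With \eqref{eq:lyap}, this bounds the integral in (M3) by $e^\beta(Ce^{Ct})^{1/2}2^{t/2}$.
\end{proof}

\section{Example: Gaussian processes}\label{sec:gauss}

Let $\cS=\R$ with $d(z,z')=\min(|z-z'|,1)$. Let $\mu^s$ be the law of the centered stationary Gaussian sequence with spectral density $s$, relative to normalized Lebesgue measure on the circle. Suppose that $s$ is continuous and $\int\log s>-\infty$. Donsker and Varadhan \cite{DVG} proved the process-level large deviation principle for $\mu^s$, with the good rate function
\[
I^s(\eta)=\frac12\int\frac{dS_\eta}s+\frac12\int\log(2\pi s)-h_{\rm diff}(\eta).
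\]
Here $S_\eta$ is the spectral measure of the second moments of $\eta$, $h_{\rm diff}$ is the differential entropy rate, and $I^s(\eta)=\infty$ if the second moments are infinite. This function is affine.

We will use an elementary bound, obtained by diagonalization. If $D$ is a centered Gaussian vector in a Hilbert space whose covariance operator has norm at most $1/(4b)$, then
\begin{equation}\label{eq:gauss}
\log\E e^{b\|D\|_2^2}\le2b\,\E\|D\|_2^2 .
\end{equation}

\begin{proposition}
Let $s_\theta(\omega)$ be jointly continuous spectral densities with $\int\log s_\theta>-\infty$ for each $\theta$. Then $\mu_\theta=\mu^{s_\theta}$ and $I_\theta=I^{s_\theta}$ satisfy {\rm(UB)} and {\rm(LB)}.
\end{proposition}

\begin{proof}
Construct all the sequences $X^\theta$ by filtering one white noise. If $\theta_t\to\theta$, the spectral density $(\sqrt{s_{\theta_t}}-\sqrt{s_\theta})^2$ of $D=X^{\theta_t}-X^\theta$ tends to zero uniformly. Use \eqref{eq:gauss} and $|z|\le\kappa+z^2/(4\kappa)$, with $\kappa>0$ arbitrary. This gives $\log\E\exp(\beta\sum_{j<t}|D_j|)=o(t)$ for each $\beta>0$. By \eqref{eq:lip}, H\"older's inequality and Varadhan's lemma for $\mu_\theta$, the upper limit in (UB) is at most $p_{I_\theta}(ag)/a$ for each $a>1$. Let $a\downarrow1$.

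For (LB), fix $\theta,\eta,\delta,\epsilon$ and any $Q$. Choose $\sigma>0$ so small that
\[
\frac12\int\log\Big(1+\frac{2\sigma^2}{s_\theta}\Big)<\delta,\qquad\frac{\epsilon^2}{2\sigma^2}-\log2>I_\theta(\eta)+h(\eta,Q)+\delta .
\]
For $\theta'$ near $\theta$, the positive function $s=s_{\theta'}+\sigma^2$ lies between $s_\theta$ and $s_\theta+2\sigma^2$. Hence $I^s(\eta)\le I_\theta(\eta)+\delta$.

Let $T_t(s)$ be the Toeplitz covariance matrix of $\mu^s|_t$. We have $T_t(s)^{-1}\le T_t(1/s)$, and $t^{-1}\log\det T_t(s)\to\int\log s$ by Szeg\H{o}'s theorem. Birkhoff's theorem and uniform approximation of $1/s$ by trigonometric polynomials give $t^{-1}x\cdot T_t(1/s)x\to\int dS_\eta/s$, $\eta$-a.s. By \cite{Bar}, $t^{-1}$ times the logarithm of the Lebesgue density of $\eta|_t$ tends to $-h_{\rm diff}(\eta)$, $\eta$-a.s. So Lemma \ref{lem:dens} applies to $\mu^s$ with $a=I^s(\eta)$.

Finally, $\mu^s$ is the law of $X^{\theta'}$ plus independent white noise of variance $\sigma^2$. A union bound over the signs of the noise gives
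\[
\mu^s[w]\le\mu_{\theta'}(B_\epsilon(w))+2^te^{-t\epsilon^2/(2\sigma^2)}
\]
for each word $w$ of length $t$. This proves \eqref{eq:LB}.
\end{proof}

\begin{example}[Fractional Gaussian noise]
The proposition applies when the Hurst index ranges over a compact subset of $(0,1/2)$. These processes are not hypermixing: by self-similarity, the sums over $[0,n)$ and $[2n,3n)$ have a nonzero correlation that does not depend on $n$.
\end{example}

\section{Example: intermittent maps}\label{sec:maps}

Let $\cS$ be a closed connected Riemannian manifold, scaled to have diameter at most one. Let $T_\theta:\cS\to\cS$ be $C^1$ maps, continuous in $\theta$ in the $C^1$ topology. Suppose that for some $r_0>0$,
\begin{equation}\label{eq:expand}
d(T_\theta z,T_\theta z')>d(z,z')\qquad\text{whenever }0<d(z,z')\le r_0,\ \theta\in\Theta .
\end{equation}
Neutral fixed points are allowed. An example is the family of intermittent circle maps $z\mapsto z(1+|2z|^\theta)\bmod1$, $|z|\le1/2$, with $\theta$ in a compact subset of $(0,\infty)$.

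Let $\mu_\theta$ be the law of the $T_\theta$-orbit of a uniformly distributed point, and let $J_\theta=|\det DT_\theta|\ge1$. For invariant $\eta$ carried by $T_\theta$-orbits, put
\[
I_\theta(\eta)=\int\log J_\theta(x_0)\,d\eta-h(\eta),
\]
and put $I_\theta=\infty$ elsewhere. This is nonnegative by Ruelle's inequality. By \eqref{eq:expand} and compactness, $T_\theta$ is positively expansive, so $h$ is finite and upper semicontinuous. Thus $I_\theta$ is an affine rate function. It is not the relative entropy rate, which is infinite whenever the law of $x_0$ is singular.

\begin{proposition}
This family satisfies {\rm(UB)} and {\rm(LB)}.
\end{proposition}

\begin{proof}
We use a volume estimate in the spirit of \cite{You}. Fix $r\le r_0/2$. By compactness there is $\kappa>0$ such that $d(z,z')=r$ implies $d(T_{\theta'}z,T_{\theta'}z')\ge r+\kappa$ for all $\theta'$. Each $T_{\theta'}$ is a covering map. Lifting geodesics shows that the image of the ball $B(z,r)$ contains $B(T_{\theta'}z,r+\kappa)$.

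Suppose that $T_{\theta'}$ is uniformly within $\kappa$ of $T_\theta$, and let $x$ be a $T_\theta$-orbit. By backward induction, $T_{\theta'}^t$ maps
\[
D_t(x,r)=\{z:d(T^s_{\theta'}z,x_s)<r\text{ for }0\le s\le t\}
\]
onto $B(x_t,r)$. By \eqref{eq:expand} it is injective on this set. Given $\delta>0$, the change of variables formula therefore gives, for $r$ small and then $\theta'$ near $\theta$,
\begin{equation}\label{eq:vol}
\Big|\log\vol D_t(x,r)+\sum_{s<t}\log J_\theta(x_s)\Big|\le\delta t/2+C_r .
\end{equation}

For (LB), choose a $\delta$-grid with $h(\eta,Q)\ge h(\eta)-\delta/2$, by shrinking the cells of a fine partition to compact sets. If $r\le\epsilon$, the $T_{\theta'}$-orbits starting in $D_t(x,r)$ lie in $B_\epsilon(Q^t(x))$. So \eqref{eq:vol} gives \eqref{eq:LB}.

For (UB), exchange the roles of the two maps. Every $T_{\theta'}$-orbit stays within $r$ of a $T_\theta$-orbit up to time $t$. So the sets $D_t(x,2r)$ cover $\cS$ as $x$ runs over a maximal $(t+1,r)$-separated set of $T_\theta$-orbits. Apply \eqref{eq:lip} and \eqref{eq:vol} at radius $2r$. The upper limit in (UB) is then at most the topological pressure of $g-\log J_\theta$ for $T_\theta$, plus $\delta+2rC_g$. By the variational principle, this pressure is $p_{I_\theta}(g)$. Let $r\to0$ and $\delta\to0$.
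\end{proof}

\section{Counterexample: regular families of hypermixing processes}\label{sec:counter}

A hypermixing law $\mu$ satisfies
\begin{equation}\label{eq:H1}
\|f_1\cdots f_m\|_{L^1(\mu)}\le\prod_j\|f_j\|_{L^{\alpha(\ell)}(\mu)}
\end{equation}
for functions of time intervals at mutual distance at least $\ell>\ell_0$, where $\alpha(\ell)\downarrow1$. It also satisfies a covariance inequality \cite[Definition 5.2]{SM}. A family of such laws is \emph{regular} if it is weakly continuous and, along each convergent sequence of parameters, $\alpha(\ell_0)$ is bounded for a common $\ell_0$ \cite[Definition 5.3]{SM}.

It is claimed in \cite[Proposition 5.13]{SM} that regular families are exponentially continuous. The proof of the supporting Lemma 5.14 uses a coupling in which the processes are independent of their limit and also converge to it almost surely. Such a coupling does not exist in general, and the claim itself fails. This does not affect \cite[Theorem 2.1]{SM}, where exponential continuity is a hypothesis.

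\begin{proposition}
There are a regular family of continuous-time hypermixing processes on a compact $\Theta$, a bounded Lipschitz loss and a fully supported prior with the following property. The function $V(\theta)=\liminf_t-t^{-1}\log\Z_t^\theta$ has a unique minimizer $*$, which is isolated in $\Theta$, and $\pi_t(\{*\}\mid y)\to0$ for every $y$.
\end{proposition}

\begin{proof}
Let $B,B'$ be independent Brownian motions, and put
\[
k_n=\frac{\one_{[n,2n]}-\one_{[0,n]}}{2n},\qquad\zeta^n_u=\int k_n(r-u)\,dB'_r,\qquad Y^n_t=B_t+\int_0^t\zeta_u^n\,du .
\]
Set $Y^\infty=B$, $k_\infty=0$ and $X^n_t=Y^n_{t+1}-Y^n_t$. Let $\Theta=\{1/n:n\ge1\}\cup\{0,*\}$, with $*$ isolated. Let $\mu_{1/n}$ be the law of $X^n$, and let $\mu_0=\mu_*$ be the law of $X^\infty$. The family is weakly continuous, because $\E|\zeta_u^n|^2=1/(2n)$.

Since $\|k_n\|_1\le1$,
\begin{equation}\label{eq:var}
\|\psi\|_2^2\le\Var\int\psi\,dY^n=\|\psi\|_2^2+\|\psi*k_n\|_2^2\le2\|\psi\|_2^2 .
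\end{equation}
Let $U_j$ be linear combinations of values of $X^n$ in intervals at mutual distance at least one. Their integrands $\psi_j$ have disjoint supports, so $\Var\sum_jU_j\le2\sum_j\Var U_j$. By \cite[Theorem 1]{CDP}, jointly Gaussian blocks whose covariance matrix is at most twice its block diagonal satisfy \eqref{eq:H1} with exponent $2$. Martingale convergence extends this from finitely many times to intervals.

So we may take $\ell_0=1$ and $\alpha(1)=2$ for every $n$. At distances of at least $2n+1$ (at least $1$ for $n=\infty$) the blocks are independent. At smaller distances the required covariance inequality is Cauchy--Schwarz. Thus the family is hypermixing and regular.

Let $v(n,t)=(2t)^{-1}\Var\int_0^tX^n_s\,ds$. The corresponding integrand in \eqref{eq:var} differs from $\one_{[0,t]}$ by $O(1)$ in $L^2$. Since $\int k_n=0$, we get $v(n,t)\to1/2$ for each fixed $n\le\infty$. On the other hand, $\one_{[0,n]}*k_n$ is piecewise linear with values $0,-\frac12,\frac12,0$ at $0,n,2n,3n$. Its squared norm is $n/4$, so $v(\lceil t\rceil,t)\to5/8$.

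Let $\tau$ be truncation to $[-50,50]$, so that $|z-\tau(z)|\le z^2/200$. Define $L_\theta=-\tau(x_0)$ for $\theta\ne*$, and $L_*=-9/16$. By \eqref{eq:gauss} and \eqref{eq:var}, $\log\E\exp(b\int_0^t(X^n_s)^2ds)\le4bt$ for $b\le1/8$. H\"older's inequality with exponents $21/20$ and $21$, applied in each direction, gives
\[
\frac{20}{21}\,v(n,t)-\frac1{50}\le\frac1t\log\Z_t^{1/n}\le\frac{21}{20}\,v(n,t)+\frac1{50}.
\]
Hence $V(\theta)\ge-0.545>-9/16=V(*)$ for all $\theta\ne*$. However, $\Z_t^{1/\lceil t\rceil}\ge e^{0.57t}$ for large $t$. Take a prior that charges $*$ and has $\pi_0(\{1/n\})\propto n^{-2}$. Then
\[
\pi_t(\{*\}\mid y)\le Ct^2e^{(9/16-0.57)t}\to0 .\qedhere
\]
\end{proof}

The parameter $1/n$ performs better than its limiting value at times of order $n$. The moving parameter in (UB) excludes exactly this behavior.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} reduces posterior asymptotics under arbitrary ergodic data to two estimates on the models. It characterizes the formula \eqref{eq:V}, with affine good rate functions, for all observed systems at once. It does not characterize consistency for one fixed observed system and loss, or the existence of limits of some other form.

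We have kept $\Theta$ compact, as in \cite{SM}, and our losses are bounded in $x$ for each $y$. Compactness of the sublevel sets of $I_\theta$ is a real restriction. For fractional Gaussian noise with Hurst index above $1/2$, a shift of the mean has no exponential cost, and our results do not apply. We also do not know whether the convergence in Corollary \ref{cor:DV} is always almost sure. By Lemma \ref{lem:dens}, it is almost sure whenever the normalized log-likelihood ratios converge almost surely.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
The quantity $i(\lambda;Q,P)$ is the limit of $t^{-1}$ times the mutual information of $Q^t$ and $P^t$. So it increases under refinement. The chain rule gives
\[
i(\lambda;Q,P)\le i(\lambda;Q^{(n)},P^{(n)})+H(Q\mid Q^{(n)})+H(P\mid P^{(n)}),
\]
and the last two terms tend to zero. This proves the first claim.

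For the second, let $\eta^{(n)}_\omega$ be the conditional expectations of $\eta_\omega$ along a refining sequence of finite partitions that generates $\sigma(\eta_\omega)$. They converge weakly to $\eta_\omega$ almost surely, by martingale convergence. Affinity gives $\int I(\eta_\omega^{(n)})\,d\omega=I(\eta)$. Now apply lower semicontinuity and Fatou's lemma.

Finally, let $\lambda=\int\lambda_\omega\,d\omega$ be the ergodic decomposition of $\lambda\in\J$. Almost every component lies in $\J$, since $\nu$ is ergodic. By Jacobs' theorem, the entropy rate of a finite partition is the average of its entropy rates under the components. Monotone convergence and the first claim give $i(\lambda)=\int i(\lambda_\omega)\,d\omega$. By the second claim, the value of $\ip\lambda f-I(\lambda_\cX)-i(\lambda)$ is therefore at most the average of its values at the components.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sand}]
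Write $I=I_\theta$. Choose $N\ge1$ with $\int(F-N)_+\,d\nu<\delta/2$, and let $\ell$ be $-L$ truncated to $[-N,N]$. Put $C=\min I+6N+1$. By Prokhorov's theorem, there is a nonempty compact $\cK\subset\cX$ with $\eta(\cK^c)\le\delta/(4N)$ whenever $I(\eta)\le C$.

The map $y\mapsto\ell_\theta(\cdot,y)|_\cK$ is measurable into the separable space $C(\cK)$, in which the restrictions of $\Lip$ are dense. So there is a simple $f$ with $\|f\|\le N$ and $\int\sup_\cK|\ell_\theta-f|\,d\nu<\delta/2$. Let $d_\cX(x,x')=\sum_s2^{-s-1}d(x_s,x'_s)$, and put
\[
\rho_r(y)=\sup\{|\ell_{\theta'}(x,y)-f(x,y)|:d_\Theta(\theta',\theta)<r,\ d_\cX(x,\cK)<r\}.
\]
By continuity and compactness, $\rho_r\downarrow\sup_\cK|\ell_\theta-f|$ as $r\downarrow0$. Fix $r$ with $\ip\nu{\rho_r}<\delta/2$.

Let $d'$ be a finite partial sum of $d_\cX$ with remainder below $r/2$, and put $\chi=\min(1,2d'(\cdot,\cK)/r)$. Then $\chi\in\Lip$ vanishes on $\cK$ and equals one where $d_\cX(\cdot,\cK)\ge r$. The pointwise inequalities hold with
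\[
f_\pm=f\pm2N\chi,\qquad\rho=\rho_r+(F-N)_+,\qquad U=\{d_\Theta(\cdot,\theta)<r\}.
\]
They imply $\Lambda_I(f_-)-\delta\le-V(\theta)\le\Lambda_I(f_+)+\delta$. Since $\|f_\pm\|\le3N$, comparison with a product measure shows that only $\lambda$ with $I(\lambda_\cX)\le C$ matter in $\Lambda_I(f_\pm)$. For these, $\ip\lambda{f_+-f_-}\le\delta$. Hence $0\le\Lambda_I(f_+)-\Lambda_I(f_-)\le\delta$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Decompose $\nu$ into $\Psi^1$-ergodic components $\nu'$. For bounded $\phi$, the time average of $\phi(\Psi^sy)$ tends $\nu$-a.s.\ to $\ip\nu\phi$, and $\nu'$-a.s.\ to $\int_0^1\ip{\Psi^s_*\nu'}\phi\,ds$. Using a countable determining class, we see that almost every component satisfies $\nu=\int_0^1\Psi^s_*\nu'\,ds$. Fix one.

The function $L^1_\theta$ is bounded by $F^1\in L^1(\nu')$, and we set it to zero where $F^1=\infty$. It is continuous in $(\theta,x)$ on the closed set of block sequences that come from continuous paths. Dugundji's extension formula \cite{Dug} uses fixed, locally finite convex combinations of values on that set. It therefore extends $L^1$ to a loss on $\Theta\times\cS^\N\times\cY$ with the same bound. The extension does not affect $\Z_t^\theta$.

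Theorem \ref{thm:main} gives \eqref{eq:main} along the integers for $\nu'$-a.e.\ $y$. Let $s\in[0,1]$ and $n=\lfloor t\rfloor$. By stationarity of the models,
\[
|\log\Z_t^\pi(\Psi^sy)-\log\Z_n^\pi(y)|\le F^1(y)+F^1(\Psi^ny)+F^1(\Psi^{n+1}y).
\]
The right side is $o(t)$ for $\nu'$-a.e.\ $y$. When $y\sim\nu'$ and $s$ is uniform, $\Psi^sy$ has law $\nu$. This proves (b), and the proof of Corollary \ref{cor:post} applies unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} P. H. Algoet and T. M. Cover, \emph{A sandwich proof of the Shannon--McMillan--Breiman theorem}, Ann. Probab. 16 (1988), 899--909.

\bibitem{Bar} A. R. Barron, \emph{The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem}, Ann. Probab. 13 (1985), 1292--1303.

\bibitem{BD} W. Bryc and A. Dembo, \emph{Large deviations and strong mixing}, Ann. Inst. H. Poincar\'e Probab. Statist. 32 (1996).

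\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. 280 (2015); arXiv:1306.2410.

\bibitem{Chi} Z. Chi, \emph{Stochastic sub-additivity approach to the conditional large deviation principle}, Ann. Probab. 29 (2001).

\bibitem{CK} T. Chiyonobu and S. Kusuoka, \emph{The large deviation principle for hypermixing processes}, Probab. Theory Related Fields 78 (1988).

\bibitem{Com} F. Comets, \emph{Large deviation estimates for a conditional probability distribution. Applications to random interaction Gibbs measures}, Probab. Theory Related Fields 80 (1989).

\bibitem{DK} A. Dembo and I. Kontoyiannis, \emph{Source coding, large deviations, and approximate pattern matching}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{DZ} I. H. Dinwoodie and S. L. Zabell, \emph{Large deviations for exchangeable random vectors}, Ann. Probab. 20 (1992).

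\bibitem{DV4} M. D. Donsker and S. R. S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time. IV}, Comm. Pure Appl. Math. 36 (1983), 183--212.

\bibitem{DVG} M. D. Donsker and S. R. S. Varadhan, \emph{Large deviations for stationary Gaussian processes}, Comm. Math. Phys. 97 (1985), 187--210.

\bibitem{DOR} R. Douc, J. Olsson and F. Roueff, \emph{Posterior consistency for partially observed Markov models}, Stochastic Process. Appl. 130 (2020).

\bibitem{Dug} J. Dugundji, \emph{An extension of Tietze's theorem}, Pacific J. Math. 1 (1951).

\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.

\bibitem{Fan} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. 39 (1953).

\bibitem{Har} M. T. Harrison, \emph{The generalized asymptotic equipartition property: necessary and sufficient conditions}, IEEE Trans. Inform. Theory 54 (2008); arXiv:0711.2666.

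\bibitem{MMN} K. McGoff, S. Mukherjee and A. Nobel, \emph{Gibbs posterior convergence and the thermodynamic formalism}, Ann. Appl. Probab. 32 (2022); arXiv:1901.08641.

\bibitem{Mil} T. Mildner, \emph{Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces}, arXiv:2611.23214 (2026).

\bibitem{Mor} T. Morita, \emph{Statistical mechanics of quenched solid solutions with application to magnetically dilute alloys}, J. Math. Phys. 5 (1964).

\bibitem{Sep} T. Sepp\"al\"ainen, \emph{Large deviations for Markov chains with random transitions}, Ann. Probab. 22 (1994).

\bibitem{Sha} C. R. Shalizi, \emph{Dynamics of Bayesian updating with dependent data and misspecified models}, Electron. J. Stat. 3 (2009).

\bibitem{SM} L. Su and S. Mukherjee, \emph{Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems}, arXiv:2106.06894.

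\bibitem{Wal} P. Walters, \emph{An Introduction to Ergodic Theory}, Springer, 1982.

\bibitem{Wu} L. Wu, \emph{Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems}, Stochastic Process. Appl. 91 (2001).

\bibitem{You} L.-S. Young, \emph{Some large deviation results for dynamical systems}, Trans. Amer. Math. Soc. 318 (1990).

\end{thebibliography}

\end{document}
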